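# When Do Divergences from Uniformity Determine a Probability Density Quantile up to Rearrangement?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterating the probability density quantile (pdQ) transformation $f\mapsto f^*$ produces a sequence of densities on the unit interval, each at some symmetrized Kullback–Leibler distance from uniformity. Assuming that all iterates exist and all distances are finite, we ask whether these numbers determine $f^*$ up to rearrangement. Let $Y=f^*(U)$, with $U$ uniform. We prove that they do if $Y$ is determinate in the Stieltjes moment problem, and that the two directed divergences together do if $\sqrt Y$ is determinate. Both conditions are also necessary unless $f$ is a step density with finitely many levels below each height. For the distances, an example shows that this exception cannot be removed. We obtain Carleman-type criteria with best constants, and a convergent reconstruction whenever the distances determine the density.

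*Keywords: exponential family; Gaussian quadrature; Kullback–Leibler divergence; rearrangement; Stieltjes moment problem*

## 1 Introduction

### 1.1 Background and summary

The pdQ $f^*$ of Staudte (2017) describes the shape of a density $f$ without reference to location or scale. Staudte & Xia (2018) used the square roots of its two directed divergences from uniformity as coordinates on a map. They also gave conditions under which the iterates $f^{n*}$ tend to the uniform density. A single point on their map says little about $f$, but the iterates trace out a whole sequence of points. Can the shape be recovered from these points, or even from their distances to the origin? None of these numbers changes when $f^*$ is rearranged, so the most that can be recovered is the law of $Y=f^*(U)$.

For $L_2$ distances from uniformity the question is classical. By Staudte & Xia (2018, Proposition 2.2 and equation (4)), they encode exactly the moments of $Y$. Recovering a decreasing density from the integrals of its powers is the entropic moment problem of Romera *et al.* (2001). Kullback–Leibler distances encode something else: the increments between integers of the mean function of an exponential family. The whole mean function determines the family (Sampson, 1975), but here it is only sampled.

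The closest results we know concern discrete distributions. Zhang & Shi (2024) showed that the entropies of uncountably many escort distributions determine a probability vector up to permutation. Zhang (2025) showed that $K-1$ such entropies are needed, and suffice, when the vector has known length $K$. With infinitely many levels and countably many data, uniqueness can fail, and our aim is to find out when.

Section 2 shows that moment determinacy of $Y$ is sufficient for recovery from the distances, and that of $\sqrt Y$ for recovery from the points. No growth or smoothness assumption is needed. Section 3 proves the converses outside a class of step densities, giving our main result, Theorem 3.4. It also contains a reconstruction theorem and examples. For instance, the density proportional to $(-\ln x)^c$ on $(0,1)$ is determined by its distances exactly when $c\le2$, and by its points exactly when $c\le4$. Open questions are in Section 4.

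We count crossings with the mean functions of finitely supported laws. This is modelled on the Markov–Krein theory of principal representations (Karlin & Studden, 1966), which Eskenazis *et al.* (2018) adapted to log-concave densities by a topological argument. The Wronskian computation at the start of the proof of Proposition 2.1 appears, for finitely supported measures, in Zhang (2025, Lemma 3.1).

### 1.2 Definitions and mean functions

Let $U$ have the uniform distribution $\mathcal U$ on $(0,1)$. For a square-integrable density $f$ with quantile function $Q$, put $f^*(u)=f(Q(u))/\int f^2$, and let $f^{1*}=f^*$ and $f^{(n+1)*}=(f^{n*})^*$. Densities equal almost everywhere are identified. For a density $h$ on $(0,1)$,
$$I(\mathcal U:h)=-\mathbb E\ln h(U),\qquad I(h:\mathcal U)=\mathbb E[h(U)\ln h(U)].$$
Let $\mathcal D$ be the class of densities with $\int f|\ln f|<\infty$ and $\int f^n<\infty$ for all $n\ge1$. By (2) below, these are the densities whose iterates all exist and have finite divergences.

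**Definition 1.1** The *positions* of $f\in\mathcal D$ are the points
$$\Big(\sqrt{I(\mathcal U:f^{n*})},\ \sqrt{I(f^{n*}:\mathcal U)}\Big),\qquad n\ge1,$$
and its *distances* $d_n$ are their Euclidean norms. Its *profile* is the law of $Y=f^*(U)$. The distances, or positions, *determine* $f$ if every $g\in\mathcal D$ sharing them has the same profile. We call $f$ a *staircase* if the support of $Y$ has finitely many points in each bounded interval.

Among nonincreasing densities on a half-line, or among symmetric unimodal densities, the profile specifies the location-scale family. A density that is continuous and nonconstant on some interval is never a staircase. A random variable $Z\ge0$ with finite moments is *determinate* if no other law on $[0,\infty)$ has the same moments.

Let $\mathcal M$ consist of the probability measures $\sigma$ on $\mathbb R$ with finite mean for which $M_\sigma(t)=\int e^{ts}\sigma(ds)$ is finite for all $t\ge0$. The *mean function* $m_\sigma=M_\sigma'/M_\sigma$ is continuous and nondecreasing on $[0,\infty)$, and analytic on $(0,\infty)$. Its restriction to any nondegenerate interval determines $\sigma$. Translating $\sigma$ adds a constant to $m_\sigma$. For $f\in\mathcal D$, let $\lambda_f\in\mathcal M$ be the law of $\ln Y$.

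We call $\tau\in\mathcal M$ a *1-twin* of $\lambda\in\mathcal M$ if $m_\tau(n)=m_\lambda(n)$ for $n=0,1,\dots$. It is a *2-twin* if also $\int_n^{n+1}(m_\tau-m_\lambda)=0$ for these $n$.

**Proposition 1.2** *Let $f\in\mathcal D$ and $m=m_{\lambda_f}$.*

*(i) For $n\ge1$,*
$$I(\mathcal U:f^{n*})=\int_{n-1}^n m-m(n-1),\qquad I(f^{n*}:\mathcal U)=m(n)-\int_{n-1}^n m,\tag{1}$$
*so that $d_n^2=m(n)-m(n-1)$.*

*(ii) Every $\sigma\in\mathcal M$ has exactly one translate of the form $\lambda_g$ with $g\in\mathcal D$. The density $g$ can be taken nonincreasing on $(0,\infty)$.*

*(iii) A density $g\in\mathcal D$ has the distances (positions) of $f$ if and only if a translate of $\lambda_g$ is a 1-twin (2-twin) of $\lambda_f$. Hence these data determine $f$ if and only if $\lambda_f$ has no such twin other than itself.*

**Proof of Proposition 1.2:** (i) Write $M=M_{\lambda_f}$, so that $M(0)=M(1)=1$. For a square-integrable density $h$ on $(0,1)$ and measurable $\phi\ge0$, the quantile transformation gives $\mathbb E\phi(h^*(U))=\mathbb E[h(U)\phi(h(U)/\int h^2)]$. By induction,
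$$\mathbb E\,\phi(f^{n*}(U))=\frac1{M(n-1)}\,\mathbb E\Big[Y^{n-1}\phi\Big(\frac{M(n-1)}{M(n)}\,Y\Big)\Big].\tag{2}$$
Apply this to the positive and negative parts of $\ln y$ and $y\ln y$.

(ii) Exactly one translate has $M_\sigma(1)=1$. For that translate, take a nonincreasing $h>0$ on $(0,1)$ with $\ln h(U)\sim\sigma$. Put $Q(u)=\int_0^u dv/h(v)$, and let $g=h\circ Q^{-1}$ on $(0,Q(1))$. Then $\int_0^{Q(u)}g=u$ and $\int h=1$. Thus $g$ is a density with quantile function $Q$ and $g^*=h$, and it belongs to $\mathcal D$.

(iii) The first assertion follows from (1). The second follows from (ii), because twins have equal means and so distinct twins are not translates of each other. ∎

## 2 Uniqueness of profiles via crossings of mean functions

### 2.1 Crossings and quadrature

Let $\mathcal A_k$ be the set of probability measures supported on exactly $k$ points. The *gaps* of $\sigma\in\mathcal A_k$ are the $k+1$ open intervals that form the complement of its support. Zeros are counted without multiplicity.

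We use the Wronskian criterion (Karlin & Studden, 1966, Chapter XI, Theorem 1.1). It states that if smooth functions $v_1,\dots,v_n$ on an interval have $W(v_1,\dots,v_j)>0$ for every $j\le n$, then a nontrivial linear combination of them has at most $n-1$ zeros.

**Proposition 2.1** *Let $\sigma\in\mathcal A_k$ and $\tau\in\mathcal M$, with $\tau\ne\sigma$. Then $\Delta=m_\sigma-m_\tau$ has at most $2k-1$ zeros in $[0,\infty)$, and at most $2k-2$ if $\tau\in\mathcal A_k$. If it has $2k-1$ zeros $\xi_1<\dots<\xi_{2k-1}$, then:*

*(a) $\tau$ gives positive mass to every gap of $\sigma$.*

*(b) $\Delta>0$ on $[0,\xi_1)$, and $(-1)^j\Delta>0$ on $(\xi_j,\xi_{j+1})$, where $\xi_{2k}=\infty$.*

*(c) If $b$ is at least the smallest atom of $\sigma$ and $\tau(b,\infty)>0$, then for $0\le t\le\xi_1$,*
$$\Delta(t)\le\Delta(0)\,\frac{e^{(t-1)b}\{M_\sigma(t+1)+M_\tau(t+1)\}}{M_\sigma(t)M_\tau(t)\int(y-b)_+\,\tau(dy)}.\tag{3}$$

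**Proof of Proposition 2.1:** Put $\omega=\sigma+\tau$, and suppose that $q$ gaps have positive mass. List these gaps and the $k$ atoms from left to right as sets $C_0,\dots,C_\ell$, where $\ell=k+q-1\ge1$. Define
$$A_i(t)=\int_{C_i}e^{ts}\omega(ds),\qquad A=\sum_iA_i,\qquad B_j=\frac{A_j+\dots+A_\ell}{A},\qquad u_j=B_j'.$$
For $1\le j\le\ell$ and $t>0$, column operations and the Vandermonde formula give
$$\begin{aligned}W(u_1,\dots,u_j)&=W(1,B_1,\dots,B_j)=A^{-j-1}W(A_0,\dots,A_{j-1},AB_j)\\&=A^{-j-1}\int e^{t(x_0+\dots+x_j)}\prod_{i<i'}(x_{i'}-x_i)\,\omega(dx_0)\cdots\omega(dx_j)>0.\end{aligned}$$
Here $x_i\in C_i$ for $i<j$, and $x_j\in C_j\cup\dots\cup C_\ell$. In particular $u_1=N/A^2$, where
$$N(t)=\int_{x\in C_0}\int_{y\notin C_0}(y-x)e^{t(x+y)}\omega(dy)\,\omega(dx)$$
is positive and continuous on $[0,\infty)$.

On each $C_i$ the measure $\sigma$ is a constant multiple of $\omega$. Hence $(M_\sigma/A)'=M_\sigma M_\tau\Delta/A^2$ is a linear combination of $u_1,\dots,u_\ell$. Dividing it by $u_1$ gives
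$$H=M_\sigma M_\tau\Delta/N,$$
whose derivative is a linear combination of $v_j=(u_j/u_1)'$, $2\le j\le\ell$. Moreover,
$$W(v_2,\dots,v_j)=u_1^{-j}W(u_1,\dots,u_j)>0.$$
If $H$ is constant, it has no zeros, since $\tau\neq\sigma$. Otherwise $H'$ has at most $\ell-2$ zeros in $(0,\infty)$. By Rolle's theorem, $\Delta$ has at most $\ell-1=k+q-2$ zeros in $[0,\infty)$. Since $q\le k+1$, and $q\le k$ when $\tau\in\mathcal A_k$, this proves both bounds and (a).

Suppose now that there are $2k-1$ zeros. Then $H'$ has one zero strictly between each consecutive pair, and no others. Thus $H$ changes sign at every positive zero and is monotone on $[0,\xi_1]$. By (a), $m_\tau(t)$ exceeds the largest atom of $\sigma$ for large $t$, so $\Delta$ is eventually negative. This proves (b), and also shows that $H(t)\le H(0)$ on $[0,\xi_1]$.

For (c) it remains to bound $N(t)/N(0)$. Let $a$ be the smallest atom of $\sigma$, so that $C_0=(-\infty,a)$, and fix $x<a$. Both $e^{ty}$ and $(y-b)_+/(y-x)$ are nondecreasing in $y\ge a$. They are therefore nonnegatively correlated under the law proportional to $(y-x)\mathbf 1_{\{y\ge a\}}\omega(dy)$. This gives
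$$\frac{\int_{y\ge a}(y-x)e^{ty}\omega(dy)}{\int_{y\ge a}(y-x)\,\omega(dy)}\le\frac{\int(y-b)_+e^{ty}\omega(dy)}{\int(y-b)_+\,\omega(dy)}\le\frac{e^{-b}A(t+1)}{\int(y-b)_+\,\tau(dy)}.$$
Since $e^{tx}\le e^{tb}$, the ratio $N(t)/N(0)$ is at most $e^{tb}$ times the last expression. Now (3) follows from $H(t)\le H(0)$. ∎

The bound (3) does not involve $k$. It therefore allows agreement at the single point $0$ to spread to an interval as $k\to\infty$.

**Proposition 2.2** *Let $\lambda,\tau\in\mathcal M$ have the same mean. For $k\ge2$ let $\sigma_k\in\mathcal A_k\setminus\{\tau\}$, and suppose that $m_{\sigma_k}\to m_\lambda$ uniformly on $[0,2]$. Suppose also that each $\Delta_k=m_{\sigma_k}-m_\tau$ has $2k-1$ zeros.*

*(i) If each $\Delta_k$ has at most one zero in $[0,1]$, then $m_\lambda\le m_\tau$ on $[0,1]$.*

*(ii) If no $\Delta_k$ has a zero in $[0,1]$, then $\tau=\lambda$.*

**Proof of Proposition 2.2:** By Proposition 2.1(a), $\tau$ is not a point mass. So there is $b>m_\tau(0)$ with $\tau(b,\infty)>0$. For large $k$, the smallest atom of $\sigma_k$ is at most $m_{\sigma_k}(0)<b$. The functions $M_{\sigma_k}(t)=\exp\int_0^tm_{\sigma_k}$ are uniformly bounded away from $0$ and $\infty$ on $[0,2]$.

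Up to the first zero of $\Delta_k$ we use (3), and between the first and second zeros $\Delta_k$ is negative. Hence $\Delta_k\le C\Delta_k(0)$ on $[0,1]$ for all large $k$, with $C$ independent of $k$. Since $\Delta_k(0)\to0$, (i) follows. In case (ii) we also have $\Delta_k>0$ on $[0,1]$, so $m_\lambda=m_\tau$ there. ∎

Gaussian quadrature supplies suitable $\sigma_k$. Let $S\sim\lambda\in\mathcal M$ have infinite support, fix $r\in\{1,2\}$, and put $Z=e^{S/r}$. The $k$-point Gaussian rule for the measure $z\,\mathbb P(Z\in dz)$ has distinct nodes $z_i>0$ and weights $w_i>0$ such that
$$\sum_{i=1}^kw_iz_i^{j-1}=\mathbb EZ^j,\qquad1\le j\le2k.\tag{4}$$
Define
$$\beta_k=\sum_i\frac{w_i}{z_i},\qquad\sigma_k=\frac1{\beta_k}\sum_i\frac{w_i}{z_i}\,\delta_{r\ln z_i}\in\mathcal A_k.$$
Expanding the product below and using (4) shows that
$$1-\beta_k=\mathbb E\prod_i(1-Z/z_i)^2>0.\tag{5}$$

**Proposition 2.3** *Put $E_k=m_{\sigma_k}-m_\lambda$.*

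*(i) For $1\le j<2k$ we have $\int_{j/r}^{(j+1)/r}E_k=0$. Also $E_k(0)>0$, and $(-1)^{j-1}E_k(j/r)>0$ for $1\le j\le2k$.*

*(ii) If $Z$ is determinate, then $\beta_k\to1$ and $E_k\to0$ uniformly on compact subsets of $[0,\infty)$.*

*(iii) If $Z$ is indeterminate, then for each $b$ the number of atoms of $\sigma_k$ in $(-\infty,b)$ is bounded in $k$.*

**Proof of Proposition 2.3:** (i) By (4), $\beta_kM_{\sigma_k}(j/r)=M_\lambda(j/r)$ for $1\le j\le2k$. Taking logarithms gives the vanishing integrals. Thus $E_k$ has a zero inside each of the $2k-1$ intervals, and Proposition 2.1(b) gives the signs.

(ii) The probability measure $(1-\beta_k)\delta_0+\sum_i(w_i/z_i)\delta_{z_i}$ has the moments of $Z$ up to order $2k$. By the method of moments it converges weakly to the law of $Z$. Since $Z>0$, we get $\beta_k\to1$. Uniform integrability then gives $M_{\sigma_k}(t)\to M_\lambda(t)$ for $t>0$. The logarithms of these functions are convex, so $m_{\sigma_k}(t)\to m_\lambda(t)$ for $t>0$.

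Convergence at $0$ follows from $m_\lambda(0)<m_{\sigma_k}(0)\le m_{\sigma_k}(t)$, on letting $k\to\infty$ and then $t\downarrow0$. Finally, monotone functions with a continuous pointwise limit converge locally uniformly.

(iii) Distinct laws on $[0,\infty)$ remain distinct after multiplication by $z$. Hence the Hamburger moment problem for $z\,\mathbb P(Z\in dz)$ is indeterminate. Every indeterminate Hamburger problem has a solution $\nu$ whose support has no finite accumulation point, for instance any N-extremal solution (Akhiezer, 1965, Chapter 3).

The $z_i$ are the zeros of the $k$th orthogonal polynomial $P$ of $\nu$. Between consecutive zeros $z_i<z_{i+1}$ there is a support point of $\nu$. Otherwise $P(z)^2/\{(z-z_i)(z-z_{i+1})\}$ would be nonnegative on the infinite support of $\nu$ and would have integral zero. This bounds the number of nodes in any bounded interval. ∎

### 2.2 Conditions for uniqueness

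**Theorem 2.4** *Let $f\in\mathcal D$. If $Y$ is determinate, the distances determine $f$. If $\sqrt Y$ is determinate, the positions determine $f$.*

**Proof of Theorem 2.4:** Let $\lambda=\lambda_f$, let $Y^{1/r}$ be determinate, and let $\tau$ be an $r$-twin of $\lambda$. If $\lambda$ has finite support, then $\tau=\lambda$ by Proposition 2.1, because $m_\lambda-m_\tau$ has infinitely many zeros. Otherwise take $\sigma_k$ as in Proposition 2.3 and put $\Delta_k=m_{\sigma_k}-m_\tau$. This function agrees with $E_k$ at every nonnegative integer.

If $r=1$, then $\Delta_k$ alternates in sign at $1,\dots,2k$. It thus has $2k-1$ zeros in $(1,2k)$, and it can have no others. Proposition 2.2(ii) gives $\tau=\lambda$.

If $r=2$, then $\Delta_k(0)>0$ and $\Delta_k(n)<0$ for $1\le n\le k$. Also $\int_n^{n+1}\Delta_k=\int_n^{n+1}E_k=0$ for $1\le n<k$. So $\Delta_k$ has a zero in $(0,1)$ and two zeros in each of $(1,2),\dots,(k-1,k)$. These $2k-1$ zeros are all that it has. By Proposition 2.2(i), $m_\lambda\le m_\tau$ on $[0,1]$. The two functions have equal integrals over this interval, so they coincide there and $\tau=\lambda$. ∎

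The next criterion can be checked from the distances alone.

**Corollary 2.5** *Let $f\in\mathcal D$ and $D_n=d_1^2+\dots+d_n^2$. If $\sum_ne^{-D_n/2}=\infty$, the distances determine $f$. If $\sum_ne^{-D_n/4}=\infty$, the positions determine $f$.*

**Proof of Corollary 2.5:** With $m=m_{\lambda_f}$, Jensen's inequality gives $m(0)\le0$. Hence $\ln\mathbb EY^n=\int_0^nm\le nm(n)\le nD_n$. For $Z=Y^{1/r}$, the terms with $j=rn$ show that
$$\sum_{j\ge1}(\mathbb EZ^j)^{-1/(2j)}\ge\sum_{n\ge1}e^{-D_n/(2r)}.$$
By Carleman's criterion (see Lin, 2017), $Z$ is determinate when the left side is infinite. ∎

Example 2 below shows that neither $1/2$ nor $1/4$ can be lowered. Within the class of bounded densities, either coordinate of the positions is enough.

**Proposition 2.6** *Let $f,g\in\mathcal D$ both be bounded. If $I(\mathcal U:f^{n*})=I(\mathcal U:g^{n*})$ for all $n$, or if $I(f^{n*}:\mathcal U)=I(g^{n*}:\mathcal U)$ for all $n$, then $f$ and $g$ have the same profile.*

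**Proof of Proposition 2.6:** Let $\lambda,\tau$ be translates of $\lambda_f,\lambda_g$ supported in $(-\infty,0]$. The two expressions in (1) are the integrals over $(n-1,n)$ of $(n-t)m'(t)$ and $(t-n+1)m'(t)$. Hence $m_\lambda'-m_\tau'$ has a zero in each such interval.

The function $(M_\lambda M_\tau)^2(m_\lambda'-m_\tau')$ is a polynomial in $M_\lambda$, $M_\tau$ and their first two derivatives. It is therefore bounded and analytic on $\operatorname{Re}t>1$. Its zeros violate the Blaschke condition, since $\sum1/n=\infty$, so it vanishes identically. Thus $m_\lambda-m_\tau$ is constant, and $\lambda_f=\lambda_g$ by Proposition 1.2(ii). ∎

## 3 Non-uniqueness and reconstruction via staircases

### 3.1 Interpolation of mean functions

For the converse we need a quadrature that matches values of $m$ instead of values of $M$. The average of a function over a one-point interval means its value at that point.

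**Proposition 3.1** *Let $\lambda\in\mathcal M$ have infinite support, and let $k\ge2$. Let $T_1<\dots<T_{2k-1}$ be disjoint compact intervals in $[0,\infty)$, possibly single points. There is exactly one $\sigma\in\mathcal A_k$ for which $m_\sigma-m_\lambda$ has average zero on every $T_j$.*

We use the following compactness fact here and in the next proposition. Suppose that $\sigma_i\in\mathcal M$ and that $m_{\sigma_i}(t)$ is bounded in $i$ for each $t$ in an open interval $J\subset(0,\infty)$. Fix $c\in J$. The tilted laws $\rho_i(ds)=e^{cs}\sigma_i(ds)/M_{\sigma_i}(c)$ satisfy
$$\int e^{(t-c)s}\rho_i(ds)=\exp\int_c^tm_{\sigma_i},$$
which is bounded in $i$ for $t\in J$. So a subsequence converges weakly to a probability measure $\rho$. Along it, uniform integrability and convexity give
$$m_{\sigma_i}(t)\to\frac d{dt}\ln\int e^{(t-c)s}\rho(ds)\quad\text{locally uniformly on }J.\tag{6}$$

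**Proof of Proposition 3.1:** If two members of $\mathcal A_k$ have the same averages, their mean functions agree somewhere in each $T_j$. By Proposition 2.1 they coincide. This proves uniqueness.

Using ordered atoms and $k-1$ weights as coordinates, identify $\mathcal A_k$ with an open subset of $\mathbb R^{2k-1}$. Let $G\subset\mathbb R^{4k-2}$ be the convex open set of lists $T=(T_j)$ whose endpoints are positive and strictly increasing. Let $G_0\subset G$ consist of the lists for which a solution exists. The map
$$(T,\sigma)\mapsto\big(T,\ \text{the averages of }m_\sigma-m_\lambda\text{ on the }T_j\big)$$
is continuous and injective on $G\times\mathcal A_k$. By invariance of domain its image is open, so $G_0$ is open. It is also nonempty: the function $E_k$ of Proposition 2.3 changes sign at $2k-1$ positive points, and each lies inside an arbitrarily short interval over which $E_k$ has integral zero.

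Now let $T^{(i)}\in G_0$, with solutions $\sigma^{(i)}$, converge to a list $T$ as in the statement. We show that $T$ has a solution. The function $m_{\sigma^{(i)}}-m_\lambda$ has zeros $\xi_j^{(i)}\in T_j^{(i)}$. Along a subsequence these tend to distinct points $\xi_j\in T_j$. By monotonicity of the mean functions, (6) applies on $J=(\xi_1,\xi_{2k-1})$. The limit $\rho$ has $k'\le k$ atoms. Let $\sigma\in\mathcal A_{k'}$ be proportional to $e^{-cs}\rho(ds)$. Then $m_\sigma=m_\lambda$ at $\xi_2,\dots,\xi_{2k-2}$.

Monotonicity and Proposition 2.1(b) give, in the limit,
$$m_\lambda(\xi_1)\le m_\sigma(t)\le m_\lambda(t),\qquad\xi_1<t<\xi_2.$$
Letting $t\downarrow\xi_1$ shows that $\xi_1$ is a zero as well. Proposition 2.1 now forces $2k-2\le2k'-1$, so $k'=k$. No atom has been lost, and therefore the atoms and weights of $\sigma^{(i)}$ converge to those of $\sigma$. It follows that $\sigma$ is a solution for $T$.

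Thus $G_0$ is also closed in $G$, so $G_0=G$. Every list in the statement is a limit of lists in $G$, and the same limiting argument completes the proof. ∎

For $k\ge1$, let $\tau_k\in\mathcal A_{k+1}$ be the interpolant of $\lambda$ for the following $2k+1$ intervals:
$$\begin{aligned}r=1:&\quad\{0\},\{1\},\dots,\{2k\};\\ r=2:&\quad\{0\},\{1\},\dots,\{k\}\ \text{ and }\ [n+\varepsilon_k,\,n+1-\varepsilon_k],\ \ 0\le n<k.\end{aligned}\tag{7}$$
Here $0<\varepsilon_k<1/2$ and $\varepsilon_k\to0$.

**Proposition 3.2** *Every subsequence of $(\tau_k)$ has a further subsequence that converges weakly to an $r$-twin $\tau$ of $\lambda$, with $M_{\tau_k}(t)\to M_\tau(t)$ for all $t\ge0$.*

**Proof of Proposition 3.2:** For $k\ge n$ we have $m_\lambda(0)\le m_{\tau_k}\le m_\lambda(n)$ on $[0,n]$. Apply (6) with $J=(0,\infty)$ and $c=1$. The limiting function is bounded near $0$, so $\int e^{(t-1)s}\rho(ds)$ and its derivative remain bounded as $t\downarrow0$. By monotone convergence on $s<0$, the measure $e^{-s}\rho(ds)$ has finite mass and a finite first moment. Let $\tau\in\mathcal M$ be its normalization.

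Then $m_{\tau_k}\to m_\tau$ on $(0,\infty)$, and bounded convergence gives $M_{\tau_k}\to M_\tau$. Undoing the tilt shows that $\tau_k\to\tau$ vaguely, and hence weakly. All the conditions for an $r$-twin pass to the limit, except possibly $m_\tau(0)=m_\lambda(0)$.

To check this last one, let $v_k$ be the first positive zero of $m_{\tau_k}-m_\lambda$. It equals $1$ when $r=1$, and lies in $(0,1)$ when $r=2$. By Proposition 2.1(b), the difference is negative on $(0,v_k)$ and positive on $(v_k,1)$. Pass to a subsequence with $v_k\to v$.

If $v>0$, then $m_\lambda(0)\le m_\tau\le m_\lambda$ on $(0,v)$, which gives equality at $0$. If $v=0$, then $r=2$ and $m_\tau\ge m_\lambda$ on $(0,1)$. The integrals over $(0,1)$ agree, so the two functions coincide on $[0,1]$. ∎

### 3.2 Necessity of the conditions and reconstruction

**Theorem 3.3** *Let $f\in\mathcal D$. If $Y$ is indeterminate, some staircase has the same distances as $f$. If $\sqrt Y$ is indeterminate, some staircase has the same positions as $f$.*

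**Proof of Theorem 3.3:** Let $Y^{1/r}$ be indeterminate, so that $\lambda=\lambda_f$ has infinite support. We compare the interpolants $\tau_k$ of (7) with the measures $\sigma_k$ of Proposition 2.3. Put $\Delta_k=m_{\sigma_k}-m_{\tau_k}$.

If $r=1$, then $\Delta_k$ alternates in sign at $1,\dots,2k$, so it has $2k-1$ zeros.

If $r=2$, choose $\varepsilon_k<1/(3k)$ so small that $E_k<0$ within distance $\varepsilon_k$ of each of $1,\dots,k$. For $1\le n<k$, the identity $\int_n^{n+1}E_k=0$ gives
$$\int_{n+\varepsilon_k}^{n+1-\varepsilon_k}\Delta_k=\int_{n+\varepsilon_k}^{n+1-\varepsilon_k}E_k>0.$$
Since $\Delta_k$ is positive at $0$ and negative at $1,\dots,k$, it again has $2k-1$ zeros.

By Proposition 2.1(a), each of the $k+1$ gaps of $\sigma_k$ contains exactly one of the $k+1$ atoms of $\tau_k$. By Proposition 2.3(iii), the number of atoms of $\tau_k$ in $(-\infty,b)$ is therefore bounded in $k$, for each $b$. The twin supplied by Proposition 3.2 then has finitely many support points in each such half-line. Proposition 1.2 turns it into the required staircase. ∎

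Being a staircase is a property of the profile, so Theorems 2.4 and 3.3 give the main result.

**Theorem 3.4** *Let $f\in\mathcal D$, and suppose that $f$ is not a staircase. Then:*

*(i) the distances determine $f$ if and only if $f^*(U)$ is determinate;*

*(ii) the positions determine $f$ if and only if $\sqrt{f^*(U)}$ is determinate.*

**Remark** Mixtures of $r$-twins of $\lambda_f$ are again $r$-twins. So when uniqueness fails, a continuum of profiles shares the data. Nor is the failure caused by allowing jumps. Suppose that the support of $\lambda_f$ is an interval. By Proposition 2.1(a) it contains all atoms of $\tau_k$, so a proper mixture of $\lambda_f$ and $\tau$ has the same support. The density built from this mixture in Proposition 1.2(ii) is then continuous in the interior of its support.

When the distances do determine $f$, the same interpolants recover its profile.

**Theorem 3.5** *Let $f\in\mathcal D$, and let $Y$ have infinite support. For each $k\ge1$, exactly one profile supported on $k+1$ points has $d_1,\dots,d_{2k}$ as its first $2k$ distances. Every other profile with these first $2k$ distances has a strictly larger $(2k+1)$th distance.*

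*Let $h_k$ be the nonincreasing pdQ with this profile. If the distances determine $f$, then $h_k$ converges to the nonincreasing rearrangement of $f^*$ in $L_p$ for every $0<p<\infty$.*

**Proof of Theorem 3.5:** By (1), the profiles with the given first $2k$ distances correspond, after translation, to the laws $\tau\in\mathcal M$ with $m_\tau(j)=m_{\lambda_f}(j)$ for $0\le j\le2k$. By Proposition 3.1, the only one in $\mathcal A_{k+1}$ is the interpolant $\tau_k$ for $r=1$. For any other such $\tau$, the function $m_{\tau_k}-m_\tau$ has the maximal number $2k+1$ of zeros. Proposition 2.1(b) makes it negative at $2k+1$, which is the stated inequality.

If the distances determine $f$, Proposition 3.2 shows that $\tau_k\to\lambda_f$ weakly and $M_{\tau_k}\to M_{\lambda_f}$. The law of $\ln h_k(U)$ is $\tau_k$ translated by $-\ln M_{\tau_k}(1)$, which tends to $0$. Hence $h_k(U)\to Y$ in distribution, with every moment bounded in $k$. Convergence of quantile functions gives almost everywhere convergence of $h_k$, and uniform integrability gives convergence in $L_p$. ∎

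### 3.3 Examples

#### Example 1: Normal and Laplace distributions.

A bounded random variable is determinate, so the distances determine every bounded $f\in\mathcal D$. Up to an additive constant, the mean function is $-1/\{2(t+1)\}$ for the normal density and $-1/(t+1)$ for the Laplace. Thus a symmetric unimodal density in $\mathcal D$ is normal if and only if $d_n^2=1/\{2n(n+1)\}$ for all $n$. It is Laplace if and only if $d_n^2=1/\{n(n+1)\}$ for all $n$.

#### Example 2: Logarithmic peaks.

For $c>0$ let $f_c(x)=(-\ln x)^c/\Gamma(c+1)$ on $(0,1)$. The case $c=1$ is Example 6 of Staudte & Xia (2018). Here $Y$ is proportional to $V^c$, where $V$ has the Gamma$(c+1)$ distribution. With $\Psi$ the digamma function,
$$D_n=c\{\Psi(cn+c+1)-\Psi(c+1)\}=c\ln n+O(1).$$
So Corollary 2.5 applies to the distances when $c\le2$, and to the positions when $c\le4$.

For $\gamma>2$ and $\theta=\pi/\gamma$, the classical identity
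$$\int_0^\infty x^{c+\gamma n}e^{-x}\sin\{x\tan\theta-(c+1)\theta\}\,dx=0,\qquad n=0,1,\dots,$$
shows that $V^\gamma$ is indeterminate. Theorem 3.4 therefore completes the following table.

| | $0<c\le2$ | $2<c\le4$ | $c>4$ |
|---|---|---|---|
| Distances determine $f_c$ | yes | no | no |
| Positions determine $f_c$ | yes | yes | no |

Taking $c$ just above $2$ or $4$ shows that the constants in Corollary 2.5 are best possible.

#### Example 3: A staircase determined by its distances but not by its moments.

We show that staircases must be excluded from Theorem 3.4(i). Let $y_1=1$, $y_2=2$ and $y_{i+1}\ge2y_i$. Let $\lambda\in\mathcal M$ be proportional to
$$\sum_{i\ge1}y_i^{5/2-2i}\,\delta_{\ln y_i},$$
and let $\lambda_k$ be its normalized restriction to the first $k$ atoms. Put $Z=e^S$, where $S\sim\lambda$. We choose the $y_i$ inductively.

Suppose that $y_1,\dots,y_k$ are fixed, with $k\ge2$. The map $\sigma\mapsto(m_\sigma(1),\dots,m_\sigma(2k-1))$ is continuous and injective on $\mathcal A_k$, and hence open. So there is $\eta_k\in\mathcal A_k$ with $|m_{\eta_k}-m_{\lambda_k}|<1/k$ on $[0,2]$ and
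$$(-1)^{j-1}\{m_{\eta_k}(j)-m_{\lambda_k}(j)\}>0,\qquad1\le j<2k.$$

Now let $y_{k+1}\to\infty$. All the following limits are uniform over later choices. For $i>k$ and $t\le2k-1$ we have $y_i^{5/2-2i+t}\le y_i^{-1/2}$. Hence $M_\lambda\to M_{\lambda_k}$ and $m_\lambda\to m_{\lambda_k}$ uniformly on $[0,2k-1]$. At $t=2k$ the $(k+1)$th term is $y_{k+1}^{1/2}$. So $M_\lambda(2k)\to\infty$, and
$$m_\lambda(2k)\ge\ln\{M_\lambda(2k)/M_\lambda(2k-1)\}\to\infty.$$

Let $P_k$ be the monic orthogonal polynomial of degree $k$ for $Z$. Its coefficients solve a Hankel system involving only moments of order below $2k$. The limiting matrix is nonsingular, because $\lambda_k$ has $k$ atoms. The coefficients therefore stay bounded, while
$$\mathbb EP_k(Z)^2=\mathbb E[Z^kP_k(Z)]=M_\lambda(2k)+O(1)\to\infty.$$

We can thus fix $y_{k+1}$ so large that, whatever the later choices:

1. $|m_{\eta_k}-m_\lambda|<2/k$ on $[0,2]$;
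2. $(-1)^{j-1}\{m_{\eta_k}(j)-m_\lambda(j)\}>0$ for $1\le j\le2k$;
3. $P_k(0)^2\le2^{-k}\,\mathbb EP_k(Z)^2$.

For any 1-twin $\tau$ of $\lambda$, property 2 gives $m_{\eta_k}-m_\tau$ its full number $2k-1$ of zeros in $(1,2k)$. Property 1 and Proposition 2.2(ii) then give $\tau=\lambda$. So the distances determine the staircase associated with $\lambda$.

By property 3, $K=\sum_{k\ge0}P_k(0)^2/\mathbb EP_k(Z)^2$ is finite. The Cauchy–Schwarz inequality gives $P(0)^2\le K\,\mathbb EP(Z)^2$ for every real polynomial $P$. Hence $1-\beta_k\ge1/K$ in (5), and $Z$ is indeterminate by Proposition 2.3(ii). For this staircase $Y$ is a constant multiple of $Z$, so $Y$ is indeterminate too.

## 4 Summary and Discussion

For densities in $\mathcal D$ other than staircases, the Kullback–Leibler distances of the iterates from uniformity determine the profile exactly when the moments of $f^*(U)$ do. Over the whole of $\mathcal D$ they determine strictly more profiles than the moments. Recording both coordinates on the divergence map replaces the moment problem for $f^*(U)$ by that for its square root, again apart from staircases.

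The proofs also apply to natural exponential families. Let $S\sim\lambda\in\mathcal M$, and suppose that $\lambda$ has infinitely many support points in some half-line $(-\infty,b)$. For $\alpha>0$, Theorem 3.4(i), applied to the law of $\alpha S$, shows that the means $m_\lambda(0),m_\lambda(\alpha),m_\lambda(2\alpha),\dots$ determine $\lambda$ within $\mathcal M$ if and only if $e^{\alpha S}$ is determinate.

We leave three questions open. First, a staircase with indeterminate $Y$ may or may not be determined by its distances, by Example 3 and Theorem 3.3, and we have no criterion that separates the two cases. Second, we do not know the exact condition under which one directed divergence suffices for unbounded densities. Third, Theorem 3.5 uses exact distances, and a statistical version would need bounds on the sensitivity of $h_k$ to errors in them.
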